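\documentclass[a4paper,oneside,10pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}

\newtheorem*{theo}{Theorem}
\newtheorem*{prop}{Proposition}

\title{A Direct Proof of the Lower Bound on the Relative Entropy with Respect to a Symmetric Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Consider two probability measures on~$\R$ other than the Dirac mass at~$0$: a symmetric one,~$\rho$, and one with a finite first moment,~$\mu$. Cerf and Gorny showed that the relative entropy $H(\mu|\rho)$ is at least
\[\frac{\left(\int_{\R}z\,d\mu(z)\right)^2}{2\int_{\R}z^2\,d\mu(z)}\,,\]
and that the bound is attained exactly when $\mu=\rho$. We recover the whole statement by splitting the density of~$\mu$ into its even and odd parts. The proof uses Taylor's formula once and the Cauchy--Schwarz inequality once.
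\end{abstract}

\section{Introduction}

\noindent Let $\mu$ and $\rho$ be probability measures on~$\R$. When $\mu$ has a density $f$ with respect to~$\rho$, its relative entropy is defined as
\[H(\mu|\rho)=\int_{\R}f\ln f\,d\rho\,,\]
and when it has none, $H(\mu|\rho)=+\infty$. The purpose of this note is to simplify the proof of a result of Cerf and Gorny~\cite{CG}.

\begin{theo}
Assume that neither $\mu$ nor $\rho$ is the Dirac mass at~$0$, that $\rho$ is symmetric, and that $\int_{\R}|z|\,d\mu(z)<+\infty$. Then
\[H(\mu|\rho)\geq\frac{\displaystyle\left(\int_{\R}z\,d\mu(z)\right)^2}{\displaystyle 2\int_{\R}z^2\,d\mu(z)}\,,\]
the quotient being $0$ when its denominator is infinite. The two sides are equal if and only if $\mu=\rho$.
\end{theo}

\noindent The proof in~\cite{CG} goes through the Cram\'er transform of $(Z,Z^2)$, where $Z$ has law~$\rho$. Even when reduced to its essentials, it has four steps:
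\begin{itemize}
\item[(i)] the variational bound $H(\mu|\rho)\geq\int\Phi\,d\mu-\ln\int e^{\Phi}\,d\rho$;
\item[(ii)] the choice of the test function $\Phi(z)=sz-s^2z^2/2$, with $s$ tuned to the moments of~$\mu$;
\item[(iii)] the estimate $\int e^{\Phi}\,d\rho<1$, which comes from $\cosh u<e^{u^2/2}$ for $u\neq0$ (compare lemma~6.1 of~\cite{dlP});
\item[(iv)] a separate argument, based on the equality case of $H(\mu|\rho)\geq0$, when $\mu$ has mean zero or an infinite second moment.
\end{itemize}
In the proof below, Taylor's formula takes the place of~(iii), the Cauchy--Schwarz inequality replaces both~(i) and~(ii), and~(iv) disappears. There is no Laplace transform, no test function to guess and no parameter to choose.\medskip

\noindent Both of our estimates have known counterparts for a pair of discrete probability distributions $p,q$. With $m=(p+q)/2$, and for a function $u$ such that the last denominator is positive and finite, they read
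\[2H(p|m)+2H(q|m)\;\geq\;\sum\frac{(p-q)^2}{p+q}\;\geq\;\frac{\big(\sum u\,(p-q)\big)^2}{\sum u^2\,(p+q)}\,.\]
The first inequality is due to Tops{\o}e~\cite{Top}, and the second is formula~(5) of Benjamini, Duminil-Copin, Kozma and Yadin~\cite{BDKY}. The closest arguments we know are those of Ozawa~\cite[section~3]{Oza}, who follows Erschler and Karlsson and chains the two inequalities with the loss of a factor~$2$, and of Nishiyama~\cite{Nis}, who refines the chain. Our contribution is the observation that this scheme, applied to $\mu$ and its mirror image, gives the theorem together with its equality case. None of these results is assumed below.\medskip

\noindent The next section contains the complete proof. We write $f=g+h$, with $g$ even and $h$ odd, and we show that $\frac12\int h^2/g\,d\rho$ lies between the two sides of the inequality.

\section{Proof of the theorem}

\noindent Call $\Fc(\mu)$ the quotient in the theorem; the hypotheses on $\mu$ make it finite. Both $\Fc(\mu)$ and $H(\mu|\rho)$ vanish when $\mu=\rho$, so we take $\mu\neq\rho$ and prove that $H(\mu|\rho)>\Fc(\mu)$. We may assume that $\mu$ has a density $f:\R\to[0,+\infty[$ with respect to~$\rho$, since the entropy is infinite otherwise. Its even and odd parts
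\[g(z)=\frac{f(z)+f(-z)}{2}\,,\qquad h(z)=\frac{f(z)-f(-z)}{2}\]
satisfy $|h|\leq g$. Let $\varphi(x)=x\ln x-x+1$, so that $H(\mu|\rho)=\int\varphi(f)\,d\rho$. This function is positive on $[0,+\infty[$, except that $\varphi(1)=0$. Since $\rho$ is symmetric, we can replace each of the integrands $zf$, $z^2f$ and $\varphi(f)$ by its even part (the first is integrable and the other two are nonnegative). Thus
\begin{gather*}
\int_{\R}z\,d\mu=\int_{\R}zh\,d\rho\,,\qquad\int_{\R}z^2\,d\mu=\int_{\R}z^2g\,d\rho\,,\\
2H(\mu|\rho)=\int_{\R}\big(\varphi(g+h)+\varphi(g-h)\big)\,d\rho\,.
\end{gather*}
We bound the last integrand pointwise, with the convention $0/0=0$.

\begin{prop}
For real numbers $a,b$ with $|b|\leq a$,
\[\varphi(a+b)+\varphi(a-b)\geq\frac{b^2}{a}\,,\]
and the inequality is strict unless $(a,b)=(1,0)$.
\end{prop}

\noindent{\bf Proof.} For $b=0$, this is the positivity of $\varphi$ noted above. Let $b\neq0$. The function $t\mapsto\varphi(a+t)+\varphi(a-t)$ is even and continuous on $[-a,a]$. As $\varphi''(x)=1/x$, its second derivative on $]-a,a[$ is $2a/(a^2-t^2)$. By the Taylor--Lagrange formula at~$0$, there exists $t$ with $0<|t|<|b|$ such that
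\[\varphi(a+b)+\varphi(a-b)=2\varphi(a)+\frac{ab^2}{a^2-t^2}>\frac{b^2}{a}\,,\]
as claimed.\qed\medskip

\noindent We integrate the proposition with $(a,b)=(g(z),h(z))$. The resulting inequality is strict: $h^2/g\leq g$ is integrable and, since $\mu\neq\rho$, we have $(g,h)\neq(1,0)$ on a set of positive $\rho$-measure. The Cauchy--Schwarz inequality, applied to the product $zh=(z\sqrt g)\,(h/\sqrt g)$, then gives
\[2H(\mu|\rho)\;>\;\int_{\R}\frac{h^2}{g}\,d\rho\;\geq\;\frac{\displaystyle\left(\int_{\R}zh\,d\rho\right)^2}{\displaystyle\int_{\R}z^2g\,d\rho}\;=\;2\Fc(\mu)\,,\]
the second inequality being trivial if the denominator is infinite. The theorem is proved.

\end{document}
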